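\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{condition}{Condition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Small-Loss and Gradient-Variation Regret\\ of Online Convex Optimization with Movement Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

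\begin{document}
\maketitle

\begin{abstract}
In online convex optimization with smooth losses, the horizon $T$ in the regret bound can be replaced by the loss $L$ of the best decision or by the gradient variation $V$. We determine what becomes of these bounds when the learner also pays for the distance it moves. In dimension $d$, the minimax small-loss regret is of order $\sqrt{k}+k^{1/4}\sqrt{L}$, where $k=\min\{d,T^{2/3},T/L\}$. In high dimension this equals $\Theta(T^{1/3}+(TL)^{1/4})$, so the horizon cannot be removed even when $L=0$. When $k=d$, our upper bound is \emph{independent of the horizon}, does not need smoothness, and matches the lower bound within a factor $O(\log^{1/4}(e+L/\sqrt d))$. For gradient variation, the minimax regret is $\Theta(T^{3/8}V^{1/8})$ in every dimension.
\end{abstract}

\section{Introduction}
The worst-case regret of online convex optimization is of order $\sqrt T$, but many loss sequences are easier. For smooth nonnegative losses, the regret is $O(1+\sqrt L)$, where $L$ is the total loss of the best fixed decision \citep{srebro}. For smooth losses whose gradients change slowly, it is $O(1+\sqrt V)$, where $V$ is the sum of the squared changes \citep{chiang}. Neither bound involves the horizon or the dimension.

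In many applications, changing the decision has a price. The learner then pays $\lambda\norm{x_t-x_{t-1}}$ on top of its loss. This model is also the standard route to learning with memory and to online control \citep{anava,zhao}. For fixed $\lambda$, the worst-case regret is still $\Theta(\sqrt T)$. Easy sequences are less well understood, and \citet{zhang22} proposed problem-dependent bounds for this model as a direction for future work. Upper bounds in terms of the observed gradient norms are now available \citep{qiu}, but they leave the basic question open.
\begin{center}
\emph{What is the optimal regret with movement costs when some decision has small loss?}
\end{center}

Gradient norms say little about sequences that are easy because they are predictable. Such sequences are usually handled by optimistic methods, which take an extra step toward the predicted loss. It is not clear that this step is worthwhile once it has to be paid for.
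\begin{center}
\emph{What is the optimal regret with movement costs when the gradients vary slowly?}
\end{center}
We answer the second question up to universal constants. We answer the first up to universal constants in high dimension, and up to the fourth root of a logarithm otherwise.

\paragraph{Our Results}
In this summary the diameter, the smoothness or Lipschitz constant, and $\lambda$ all equal one, and $L,V\le T$. The theorems track every parameter.
\begin{itemize}
\item Every learner has regret $\Omega(\sqrt k+k^{1/4}\sqrt L)$, where $k=\min\{d,T^{2/3},T/L\}$. When $k<d$, gradient descent with an adaptive step size attains this bound. The optimal dimension-free rate is therefore $\Theta(T^{1/3}+(TL)^{1/4})$.
\item In dimension $d$ we give a learner with regret
\[
O\Big(\sqrt d+d^{1/4}\sqrt L\,\log^{1/4}(e+L/\sqrt d)\Big)
\]
for all $T$ simultaneously. It does not know $L$, and it applies to nonsmooth Lipschitz losses as well. To our knowledge, this is the first horizon-free small-loss bound with movement costs that has the optimal exponents of $d$ and $L$.
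\item For $V\ge T^{-3}$, the optimal regret under gradient variation $V$ is $\Theta(T^{3/8}V^{1/8})$. The lower bound uses linear losses on an interval. The learner does not know $V$.
\end{itemize}

\paragraph{Challenges and Our Techniques}
The usual proofs of problem-dependent bounds control a sum of \emph{squared} norms, while movement is a sum of first powers. An adversary can exploit this by spreading a loss over many rounds. The squares become small, but the learner has to travel just as far to respond. Our lower bounds spread each random loss as thinly as the horizon allows, and keep its total slope below $\lambda$ so that responding never pays.

The main difficulty is the upper bound in finite dimension. Averaging perturbed leaders keeps the movement small, but the known analyses pay either a logarithm of $T$ or a factor $d$ in place of $\sqrt d$. \citet{clw} recently avoided both losses for nested convex body chasing, which corresponds to $L=0$, with a hierarchy of lazily updated centers. We use their hierarchy. A regret bound, however, cannot lose a constant factor: the learner's cost must be $(1+\eps)L$ plus a term of order about $\sqrt d/\eps$. We obtain this by carrying the loss through the potential inequality (Lemma~\ref{lem:gap}) and proving a sharper bound on the price of laziness (Lemma~\ref{lem:lazy}).

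\subsection{Related Work}
\paragraph{Problem-Dependent Regret}
Small-loss and gradient-variation bounds for smooth losses are due to \citet{srebro} and \citet{chiang}. \citet{rakhlin} developed the optimistic framework that we use in Section~\ref{sec:var}. \citet{abernethy} derived dimension-dependent small-loss bounds from the stability of perturbed leaders. \citet{sakaue} recently obtained minimax-optimal small-loss bounds without smoothness. These are bounds on ordinary regret, and we do not improve them when movement is free.

\paragraph{Movement Costs}
Worst-case dynamic and adaptive regret were studied by \citet{zhang21,zhang22} and \citet{zhao}. \citet{gofer} showed that second-order bounds are incompatible with switching costs for experts. Our gradient-variation lower bound is a quantitative statement of the same kind. \citet{qiu} bound dynamic regret, up to logarithms, in terms of $\sum_t(\norm{g_t}^2+\lambda\norm{g_t})$, where $g_t$ is the observed gradient. Our warm-up uses the same quantity, and what is new there is the matching lower bound. \citet{simchowitz} proved a $T^{1/3}$ lower bound for exp-concave losses with movement. Our $T^{1/3}$ term has a different source, since it occurs at $L=0$ and vanishes in fixed dimension.

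\paragraph{Chasing Convex Bodies}
\citet{friedman} proved a $\sqrt d$ lower bound by revealing one random coordinate at a time. Our small-loss instances combine their construction with the familiar device of repeating a random loss over a block \citep{geulen}. Averages of perturbed minimizers underlie the Steiner point algorithms of \citet{bubeck} and \citet{sellke}. \citet{clw} attained the optimal ratio $O(\sqrt d)$ for nested bodies. Section~\ref{sec:main} says which steps come from their work.

\section{Problem Setup}
\paragraph{Notations}
The norm $\norm{\cdot}$ is Euclidean. We write $p\lesssim q$ if $p\le Cq$ for a universal constant $C$, and $p\asymp q$ if also $q\lesssim p$.

\paragraph{Problem Setup}
Let $\X\subset\R^d$ be compact and convex, with diameter at most $D$ and with $0\in\X$. Fix $\lambda>0$. In round $t$ the learner plays $x_t\in\X$ and then observes a convex function $f_t:\R^d\to\R$. Its regret is
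\[
\Reg_T=\sum_{t=1}^T f_t(x_t)+\lambda\sum_{t=2}^T\norm{x_t-x_{t-1}}-L_T,
\qquad L_t=\min_{u\in\X}\sum_{s=1}^t f_s(u).
\]
We write $g_t$ for a subgradient of $f_t$ at $x_t$. The small-loss results use one of two assumptions.
\begin{asmp}\label{as:smooth}
Each $f_t$ is nonnegative and has an $H$-Lipschitz gradient on $\R^d$.
\end{asmp}
\begin{asmp}\label{as:lip}
Each $f_t$ is nonnegative and $G$-Lipschitz.
\end{asmp}
Under Assumption~\ref{as:smooth}, evaluating $f_t$ at $x-\nabla f_t(x)/H$ gives the self-bounding inequality
\begin{equation}\label{eq:self}
\norm{\nabla f_t(x)}^2\le 2Hf_t(x).
\end{equation}

Under either assumption, $\mathcal R(T,L)$ denotes the minimax expected regret over sequences with $L_T\le L$, when $\X$ is the centered ball of diameter $D$. All our upper bounds are deterministic and hold for every $\X$. All our lower bounds hold for randomized learners against sequences fixed in advance.

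\begin{defn}\label{def:k}
The effective dimension is
\[
k=\min\Big\{d,\ \Big(\frac{HDT}{\lambda}\Big)^{2/3},\ \frac{HD^2T}{L}\Big\},
\]
where the last term is $+\infty$ if $L=0$. We set $\Gamma_k=HD^2+\lambda D\sqrt k$, define $\Gamma_d$ in the same way, and set $\Gamma_{\Lip}=(G+\lambda)D\sqrt d$.
\end{defn}
Without movement costs, the optimal regret for smooth losses is of order $HD^2+\sqrt{HD^2L}$. We will see that movement replaces $HD^2$ by $\Gamma_k$.

\section{Warm up: The Dimension-Free Small-Loss Rate}\label{sec:warm}
Consider projected gradient descent with $b_0=0$ and
\begin{equation}\label{eq:ogd}
b_t^2=b_{t-1}^2+\norm{g_t}^2+2\lambda\norm{g_t},\qquad
x_{t+1}=\Pi_\X\Big(x_t-\frac{D}{b_t}g_t\Big).
\end{equation}
The learner stays in place while $b_t=0$. The unsquared term makes the distance travelled at most a multiple of $b_T$. \citet[Lemma~4.2]{wu} used this summation to keep the weights of a neural network near their initialization.

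\begin{thm}[Dimension-Free Upper Bound]\label{thm:warm}
Update \eqref{eq:ogd} satisfies $\Reg_T\le\frac32Db_T$. Under Assumption~\ref{as:lip} this gives $\Reg_T\lesssim D\sqrt{G(G+\lambda)T}$. Under Assumption~\ref{as:smooth}, with $A=(\lambda^2HD^4T)^{1/3}$,
\[
\Reg_T\le 36HD^2+3\sqrt{HD^2L_T}+11A+3A^{3/4}L_T^{1/4}.
\]
\end{thm}

The last two terms grow with $T$. The next theorem shows that this is necessary. We state it for every dimension, since it is also the benchmark for Section~\ref{sec:main}.

\begin{thm}[Small-Loss Lower Bound]\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:smooth}, if $\lambda\le HDT$ and $0\le L\le HD^2T$, then
$\mathcal R(T,L)\gtrsim\Gamma_k+\sqrt{\Gamma_kL}$.
\item[(b)] Under Assumption~\ref{as:lip}, if $\lambda<GT$ and $L\ge0$, then
\[
\mathcal R(T,L)\gtrsim\min\Big\{D\sqrt{G(G+\lambda)T},\ \Gamma_{\Lip}+\sqrt{\Gamma_{\Lip}L}\Big\}.
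\]
\end{itemize}
\end{thm}

The conditions in (a) say exactly that $k\ge1$. Suppose that $k<d$. If $L\le A$, then $k=(HDT/\lambda)^{2/3}$ and $\lambda D\sqrt k=A\ge A^{3/4}L^{1/4}$. If $L>A$, then $k=HD^2T/L$ and $(\lambda D\sqrt k\,L)^{1/2}=A^{3/4}L^{1/4}\ge A$. In both cases the two theorems match, and
\begin{equation}\label{eq:highdim}
\mathcal R(T,L)\asymp\Gamma_k+\sqrt{\Gamma_kL}\asymp HD^2+\sqrt{HD^2L}+A+A^{3/4}L^{1/4}.
\end{equation}

\paragraph{Proof Sketch of Theorems~\ref{thm:warm} and~\ref{thm:lower}}
By \eqref{eq:self}, both $\sum_t\norm{g_t}^2$ and $(\sum_t\norm{g_t})^2/T$ are at most $2H\sum_tf_t(x_t)$. Substituting into $b_T$ and solving for the regret gives the upper bound. For the lower bound, each block of rounds pulls one of about $k$ coordinates toward a random target of size $D/\sqrt k$. The total slope in a block is too small to justify moving, so the learner gains nothing from seeing the target. The best fixed decision gains from the imbalance of the random signs. The details are in Appendix~\ref{app:warm}.

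\section{A Horizon-Free Method in Finite Dimension}\label{sec:main}
When $k=d$, the lower bound does not depend on $T$, and we need a different learner. We apply the hierarchy of \citet{clw} to cumulative losses in place of nested sets, with a different choice of noise.

The method has parameters $\eps\in(0,1]$ and $a>0$. Let $\iota(\eps)=\min\{d,\ln(e/\eps)\}$. Set $J=0$ if $d\le\ln(e/\eps)$, and $J=\lceil2\log_2d\rceil$ otherwise. For $0\le i\le J$ let
\[
a_i=2^ia,\qquad \eps_i=\frac{\eps\,2^{-i/4}}{64},\qquad s_i=\sqrt{2\ln(16/\eps_i)}.
\]
For $i<J$, let $\zeta_i\sim N(0,\Lambda_i^2I)$ with $\Lambda_i=8(s_i+1)\lambda/\eps_i$. Let $\zeta_J$ have independent Laplace coordinates with density $e^{-|z|/\Lambda_J}/(2\Lambda_J)$, where $\Lambda_J=\sqrt d\,\lambda/\eps_J$. For a convex function $W:\R^d\to\R$ and $\theta\in\R^d$, define
\begin{align}
F_J^W(\theta)&=\E\max_{z\in\X}\Big\{\ip{\theta+\zeta_J}{z}-W(z)-\frac{a_J}{2}\norm z^2\Big\},\label{eq:FJ}\\
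F_i^W(\theta)&=\max_{c\in\R^d}\Big\{\E F_{i+1}^W(\theta+a_ic+\zeta_i)-\frac{a_i}{2}\norm c^2\Big\}\qquad(i<J).\label{eq:Fi}
\end{align}
One can view $-F_0^W(0)$ as a smoothed minimum of $W$ over $\X$. By Lemma~\ref{lem:gap}, the \emph{center} $c_i^W(\theta)=\nabla F_i^W(\theta)$ exists and lies in $\X$.

Level $i$ of Algorithm~\ref{alg} keeps an old center until the current one is more than $\lambda/a_i$ away. In the meantime it averages copies of level $i+1$ started around the old center. The output $z_t$ depends on $f_t$, so the learner runs $\textsc{Level}_0(0,0)$ and plays $x_t=z_{t-1}$.

\begin{algorithm}[t]
\caption{$\textsc{Level}_i(W,\theta)$}\label{alg}
\begin{algorithmic}
\STATE Set $W_0=W$ and $s=0$. Output $z_0=y_0=c_i^{W}(\theta)$.
\FOR{$t=1,2,\ldots$}
\STATE Receive $f_t$. Set $W_t=W_{t-1}+f_t$ and $y_t=c_i^{W_t}(\theta)$.
\IF{$i=J$ or $a_i\norm{y_t-y_s}>\lambda$}
\STATE Restart: set $s\leftarrow t$ and output $z_t=y_t$.
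\ELSE
\STATE Output $z_t=\E_{\zeta_i}\big[\text{last output of }\textsc{Level}_{i+1}(W_s,\theta+a_iy_s+\zeta_i)\text{ on }f_{s+1},\ldots,f_t\big]$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[Horizon-Free Upper Bound]\label{thm:main}
Let $\Gamma=\Gamma_d$ under Assumption~\ref{as:smooth}, and $\Gamma=\Gamma_{\Lip}$ under Assumption~\ref{as:lip}. There is a deterministic learner, which knows neither $T$ nor $L_T$, such that for all $T$
\[
\Reg_T\lesssim\Gamma+\chi(L_T)\sqrt{\Gamma L_T},\qquad
\chi(L)=\min\{d,\ \ln(e+L/\Gamma)\}^{1/4}.
\]
\end{thm}

Together with Section~\ref{sec:warm}, this answers the first question.

\begin{cor}\label{cor}
Under the conditions of Theorem~\ref{thm:lower}(a), $\mathcal R(T,L)\asymp\Gamma_k+\sqrt{\Gamma_kL}$ if $k<d$, and
\[
\Gamma_d+\sqrt{\Gamma_dL}\ \lesssim\ \mathcal R(T,L)\ \lesssim\ \Gamma_d+\chi(L)\sqrt{\Gamma_dL}\qquad\text{if }k=d.
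\]
The bound of Theorem~\ref{thm:lower}(b) is tight within a factor $O(\chi(L))$.
\end{cor}

For example, take $L=0$ and $H=D=\lambda=1$. The optimal regret is $\Theta(\min\{T^{1/3},\sqrt d\})$, so it grows for about $d^{3/2}$ rounds and then stops. Without movement costs it would be constant throughout.

\begin{rem}
The factor $\chi$ is bounded if $L\lesssim\Gamma$ or if $d$ is fixed. We do not know whether it can be removed in general. Algorithm~\ref{alg} evaluates nested expectations exactly, and we make no claim about its running time.
\end{rem}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}
We use downward induction on the level. Let $\psi(v)=\lambda\norm v+\frac a4\norm v^2$ and $\rho_i=\prod_{j=i}^J(1+4\eps_j)$.

\begin{condition}\label{cond}
For all convex $W$, all $\theta$, and all nonnegative convex $f_1,\ldots,f_n$, the outputs of $\textsc{Level}_i(W,\theta)$ satisfy $\norm{z_t-y_t}\le\lambda/a_i$ and
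\begin{equation}\label{eq:cond}
\sum_{t=1}^n\big[f_t(z_t)+\psi(z_t-z_{t-1})\big]\le\rho_i\big(F_i^{W_0}(\theta)-F_i^{W_n}(\theta)\big).
\end{equation}
\end{condition}

Suppose that the center has drifted by $m$ since the last restart, while the potential has dropped by $\Delta$. Keeping the old center passes an extra drop of at most $a_im^2/2$ to the next level. Restarting costs $O(\lambda m)$. The test in Algorithm~\ref{alg} selects the smaller of $a_im^2$ and $\lambda m$, and Lemma~\ref{lem:lazy} shows that this is at most $\eps_i\Delta$. So each level loses only a factor $1+4\eps_i$, and $\rho_0\le1+\eps$.

The total drop at level $0$ is at most $L_T+O(aD^2+d\lambda^2\iota(\eps)/(a\eps^2))$. For smooth losses, the quadratic part of $\psi$ pays for playing $z_{t-1}$ in place of $z_t$. Tuning $a$ gives regret $O(\eps L_T+\Gamma\sqrt{\iota(\eps)}/\eps)$, and a doubling argument tunes $\eps$. The full proof is in Appendix~\ref{app:main}.

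\subsubsection{Ingredients of Proof}
The first lemma extends Lemma~4.2 of \citet{clw} from sets to functions. The new term $f(y)$ has coefficient exactly one. We prove it in Appendix~\ref{app:tech}.

\begin{lem}\label{lem:gap}
Each $F_i^W$ is convex and differentiable. Its gradient $c_i^W$ takes values in $\X$ and is $(1/a_i)$-Lipschitz. For $i<J$, the point $c=c_i^W(\theta)$ is the maximizer in \eqref{eq:Fi} and satisfies
\begin{equation}\label{eq:fixed}
c=\E\,c_{i+1}^W(\theta+a_ic+\zeta_i).
\end{equation}
For every level $i$ and convex $f$, the points $c=c_i^W(\theta)$ and $y=c_i^{W+f}(\theta')$ satisfy
\begin{equation}\label{eq:gap}
F_i^W(\theta)-F_i^{W+f}(\theta')-\ip{\theta-\theta'}{y}\ \ge\ f(y)+\frac{a_i}{2}\norm{c-y}^2.
\end{equation}
\end{lem}

Parts (i) and (ii) of the next lemma, and the case $i=J$, also follow \citet{clw}. Part (iii) is the new estimate.

\begin{lem}\label{lem:lazy}
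Let $f\ge0$ be convex. Put $c=c_i^W(\theta)$, $y=c_i^{W+f}(\theta)$, $m=\norm{c-y}$ and $\Delta=F_i^W(\theta)-F_i^{W+f}(\theta)$. If $i=J$, then $\lambda m\le\eps_J\Delta$. If $i<J$, put $\xi=\theta+a_ic+\zeta_i$ and $U=F_{i+1}^W-F_{i+1}^{W+f}$. Then
\begin{itemize}
\item[(i)] $\norm{\E\,c_{i+1}^{W+f}(\xi)-y}\le m/2$;
\item[(ii)] $\E U(\xi)\le\Delta+a_im^2/2\le2\Delta$;
\item[(iii)] $\min\{a_im^2,\lambda m\}\le\eps_i\Delta$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:lazy}]
First let $i=J$. Let $U_J(\theta+\zeta_J)$ be the maximum in \eqref{eq:FJ} for $W$ minus the maximum for $W+f$. The function $U_J$ is nonnegative. Its gradient is the difference of the two maximizers, which is continuous and bounded. Integration by parts against the Laplace density gives
\[
c-y=\E\nabla U_J(\theta+\zeta_J)=\Lambda_J^{-1}\,\E\big[\operatorname{sgn}(\zeta_J)\,U_J(\theta+\zeta_J)\big].
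\]
Hence $m\le\sqrt d\,\Delta/\Lambda_J=\eps_J\Delta/\lambda$.

Now let $i<J$ and $\xi'=\theta+a_iy+\zeta_i$. By \eqref{eq:fixed}, $y=\E\,c_{i+1}^{W+f}(\xi')$. Since $\norm{\xi-\xi'}=a_im$ and $c_{i+1}^{W+f}$ is $1/(2a_i)$-Lipschitz, (i) follows.

For (ii), we have $\E F_{i+1}^W(\xi)=F_i^W(\theta)+\frac{a_i}2\norm c^2$. By convexity,
\[
\E F_{i+1}^{W+f}(\xi)\ge\E F_{i+1}^{W+f}(\xi')+a_i\ip{y}{c-y}
=F_i^{W+f}(\theta)+\frac{a_i}2\norm y^2+a_i\ip{y}{c-y}.
\]
Subtracting gives the first inequality. The second holds because $a_im^2/2\le\Delta$ by \eqref{eq:gap}.

For (iii), assume $m>0$ and write $\mu=\E U(\xi)$. Inequality \eqref{eq:gap} at level $i+1$ gives $U\ge a_i\norm{\nabla U}^2\ge0$ everywhere. The Gaussian Poincar\'e inequality then gives
\[
\operatorname{Var}U(\xi)\le\Lambda_i^2\,\E\norm{\nabla U(\xi)}^2\le\Lambda_i^2\mu/a_i,
\qquad\text{so}\qquad
\big(\E U(\xi)^2\big)^{1/2}\le\mu+\Lambda_i\sqrt{\mu/a_i}.
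\]
By \eqref{eq:fixed} and (i), the vector $\E\nabla U(\xi)=c-\E\,c_{i+1}^{W+f}(\xi)$ has norm at least $m/2$. Let $v$ be its direction, and let $N=\ip{v}{\zeta_i}/\Lambda_i$, a standard normal variable with density $\varphi$. Gaussian integration by parts gives $\Lambda_im/2\le\E[N\,U(\xi)]$. We split $N\le s_i+(N-s_i)_+$ and note that
\[
\E(N-s_i)_+^2=\int_0^\infty z^2\varphi(z+s_i)\,dz\le\frac12e^{-s_i^2/2}=\frac{\eps_i}{32}.
\]
Using $U\ge0$, the Cauchy--Schwarz inequality and $\mu\le2\Delta$, we obtain
\[
\frac{\Lambda_im}{2}\le s_i\mu+\sqrt{\frac{\eps_i}{32}}\Big(\mu+\Lambda_i\sqrt{\frac{\mu}{a_i}}\Big)
\le2(s_i+1)\Delta+\frac{\Lambda_i}{4}\sqrt{\frac{\eps_i\Delta}{a_i}}.
\]
By the choice of $\Lambda_i$, this says $m\le\frac12\eps_i\Delta/\lambda+\frac12\sqrt{\eps_i\Delta/a_i}$. So either $\lambda m\le\eps_i\Delta$ or $a_im^2\le\eps_i\Delta$.
\end{proof}

\section{The Optimal Rate for Gradient Variation}\label{sec:var}
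In this section the losses are convex and differentiable, and neither assumption of Section~2 is needed. Let
\[
\delta_t=\sup_{x\in\X}\norm{\nabla f_t(x)-\nabla f_{t-1}(x)},\qquad V_t=\sum_{s=2}^t\delta_s^2,\qquad
\Psi(V)=\sqrt V+\lambda^{3/4}T^{3/8}V^{1/8}.
\]
The learner combines blocking \citep{arora} with optimistic proximal steps. It keeps an auxiliary point $w\in\X$. Throughout the block of rounds $\tau+1,\ldots,\tau+B$ it plays $p$, and afterwards it replaces $w$ by $w^+$, where
\begin{equation}\label{eq:block}
p=\argmin_{x\in\X}\Big\{Bf_\tau(x)+\frac{\norm{x-w}^2}{2\eta}\Big\},\qquad
w^+=\argmin_{x\in\X}\Big\{\sum_{t=\tau+1}^{\tau+B}f_t(x)+\frac{\norm{x-w}^2}{2\eta}\Big\}.
\end{equation}

\begin{thm}[Gradient-Variation Rate]\label{thm:var}
\leavevmode
\begin{itemize}
\item[(a)] There is a deterministic learner, which knows $T$ but not $V_T$, with
\[
\Reg_T\lesssim D\norm{g_1}+\lambda D+D\,\Psi(V_T).
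\]
\item[(b)] Let $T\ge3$ and $V\ge\lambda^2/T^3$, and let $\X$ be the centered ball of diameter $D$ in any dimension. For every learner there are linear losses with $f_1=0$ and $V_T\le V$ on which $\E\,\Reg_T\gtrsim D\,\Psi(V)$.
\end{itemize}
\end{thm}

For $V\ge\lambda^2/T^3$ we have $\lambda\le\Psi(V)$, so the bounds agree apart from the cost of the first round. The classical term $\sqrt V$ dominates only when $V\ge\lambda^2T$.

\paragraph{Proof Sketch of Theorem~\ref{thm:var}}
Predicting a whole block from its preceding loss gives total squared error at most $B^3V_T$. Movement acts like an additional error $\lambda$ in each of the $T/B$ blocks. The regret is therefore of order $D\sqrt{B^3V_T+\lambda^2T/B}$, and we balance the two terms. In the lower bound, the slope rises and falls linearly within each block, with a random sign. The details are in Appendix~\ref{app:var}.

\section{Discussion on Variants of the Method and the Model}
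\paragraph{Why Gaussian noise?}
\citet{clw} use Laplace noise at every level. In our notation, their estimate is $\min\{a_im^2,\lambda m\}\lesssim\sqrt{\lambda/\Lambda_i}\,\Delta$, which suffices for a competitive ratio. In our argument it would require $\Lambda_i\asymp\lambda/\eps_i^2$ and give regret of order $\Gamma+\Gamma^{1/3}L^{2/3}$. Lemma~\ref{lem:lazy} needs only $\Lambda_i\asymp\lambda s_i/\eps_i$, which gives the exponent $1/2$. The factor $s_i$ is the only source of the logarithm in $\chi$.

\paragraph{What about losses with memory?}
Suppose that $\ell_t(x_{t-h},\ldots,x_t)$ is nonnegative and $G$-Lipschitz in each argument, that $h\ge1$, and that $f_t(x)=\ell_t(x,\ldots,x)$ is convex. Put $x_t=x_1$ for $t\le0$. As in \citet{anava}, the triangle inequality gives
\[
\sum_t|\ell_t(x_{t-h},\ldots,x_t)-f_t(x_t)|\le Gh^2\sum_t\norm{x_t-x_{t-1}}.
\]
So Theorem~\ref{thm:main} bounds the policy regret independently of $T$, with $\Gamma\asymp Gh^2D\sqrt d$. Conversely, $f_t(x_t)+\lambda\norm{x_t-x_{t-1}}$ is a convex loss with memory, so our lower bounds are also lower bounds for learning with memory.

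\paragraph{What about moving comparators?}
Dynamic regret and regret on all intervals both dominate $\Reg_T$, so they inherit our lower bounds. The dimension-free rates also extend exactly to a known path length.

\begin{prop}\label{prop:dyn}
Replace $L_T$ by $\sum_tf_t(u_t)$, where $u_t\in\X$ and $\sum_t\norm{u_t-u_{t-1}}\le P$. If $P$ is known, Theorems~\ref{thm:warm} and~\ref{thm:var}(a) hold with $D$ replaced by $D_P=\sqrt{D(D+2P)}$.

Conversely, suppose that $n=1+\lfloor P/D\rfloor$ divides $T$. If the conditions for \eqref{eq:highdim} hold at $(T/n,L/n)$, then the last expression in \eqref{eq:highdim} is a lower bound with $D_P$ in place of $D$. If the conditions of Theorem~\ref{thm:var}(b) hold at $(T/n,V/n)$, then $D_P\Psi(V)$ is a lower bound. Both hold up to universal constants.
\end{prop}
The proof is in Appendix~\ref{app:dyn}. We do not give upper bounds for unknown $P$ or for all intervals at once.

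\appendix
\section{Proofs for Theorems~\ref{thm:warm} and~\ref{thm:lower}}\label{app:warm}
\subsection{The upper bound}
Rounds with $b_t=0$ have $g_t=0$ and add no regret. For the other rounds and any $u\in\X$, convexity and nonexpansiveness of the projection give
\begin{equation}\label{eq:onestep}
f_t(x_t)-f_t(u)+\lambda\norm{x_{t+1}-x_t}
\le\frac{b_t}{2D}\big(\norm{x_t-u}^2-\norm{x_{t+1}-u}^2\big)+\frac{D}{2b_t}\big(\norm{g_t}^2+2\lambda\norm{g_t}\big).
\end{equation}
Since $b_t$ is nondecreasing, the first terms on the right sum to at most $Db_T/2$. The second term equals $D(b_t^2-b_{t-1}^2)/(2b_t)\le D(b_t-b_{t-1})$. Hence $\Reg_T\le\frac32Db_T$, and the Lipschitz bound follows.

Under Assumption~\ref{as:smooth}, let $S=\max\{L_T,\Reg_T\}$, so that $\sum_tf_t(x_t)\le2S$. By \eqref{eq:self} and the Cauchy--Schwarz inequality, $b_T^2\le4HS+4\lambda\sqrt{HTS}$. Therefore
\[
\Reg_T\le3\sqrt{HD^2S}+3A^{3/4}S^{1/4}.
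\]
If $S=L_T$, we are done. Otherwise $S=\Reg_T$ is at most twice one of the two terms on the right. This gives $S\le36HD^2$ or $S\le6^{4/3}A\le11A$. \qed

\subsection{The lower bound}
We use Khintchine's inequality in the form $\E|\sigma_1+\dots+\sigma_n|\ge\sqrt{n/2}$ for independent uniform signs.

\begin{lem}\label{lem:hard}
Let $q\le d$, $n$ and $B$ be positive integers with $nqB\le T$. Let $\gamma>0$ satisfy $(B-1)\gamma\le\lambda$. Put $r=D/(2\sqrt q)$ and $E=qB\gamma r$. There is a random sequence of nonnegative convex losses, each $\gamma$-Lipschitz with $(2\gamma/r)$-Lipschitz gradient, such that every learner has $\E\,\Reg_T\ge E\sqrt{n/8}$. Moreover $L_T\le nE$ always, and $L_T=0$ if $n=1$.
\end{lem}

\begin{proof}
Let $\phi(z)=\gamma z^2/r$ for $|z|\le r/2$, and $\phi(z)=\gamma(|z|-r/4)$ otherwise. Form $nq$ blocks of $B$ rounds, and assign $n$ blocks to each coordinate $i\le q$. Each block has an independent uniform sign $\sigma$, and in each of its rounds the loss is $f(x)=\phi(x^{(i)}-\sigma r)$. Any remaining rounds have zero loss.

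Let $z$ be the first point played in a block, and let $M$ be the distance travelled within the block. Every point played in the block is within $M$ of $z$. The learner's cost in the block is therefore at least
\[
Bf(z)-(B-1)\gamma M+\lambda M\ge Bf(z).
\]
The point $z$ is independent of $\sigma$. Since $\phi$ is even and convex,
\[
\E_\sigma f(z)=\tfrac12\big[\phi(r-z^{(i)})+\phi(r+z^{(i)})\big]\ge\phi(r).
\]
So the learner's expected total cost is at least $nqB\phi(r)$.

Let $S_i$ be the sum of the signs for coordinate $i$. Take $u^{(i)}=\frac r2\operatorname{sgn}(S_i)$ for $i\le q$, and zero in the other coordinates. Then $u\in\X$ and $\phi(u^{(i)}-\sigma r)=\phi(r)-\gamma\sigma u^{(i)}$. Hence
\[
L_T\le nqB\phi(r)-\frac{B\gamma r}{2}\sum_{i=1}^q|S_i|\le nE.
\]
Khintchine's inequality gives the regret bound. If $n=1$, the point with $u^{(i)}=rS_i$ for $i\le q$ has norm $D/2$ and zero loss.
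\end{proof}

\paragraph{Part (a).}
Take $\gamma=Hr/2$, so that Assumption~\ref{as:smooth} holds and $E=BHD^2/8$. Take $n=\max\{1,\lfloor L/(8E)\rfloor\}$. Then $L_T\le L$, and
\[
E\sqrt n\gtrsim E+\sqrt{EL},\qquad nqB\le\max\{qB,\ Lq/(HD^2)\}.
\]
For every $q\le k$ we have $Lq/(HD^2)\le T$. It remains to choose $q\le k$ and $B$ with $qB\le T$, $(B-1)\gamma\le\lambda$ and $E\gtrsim\Gamma_k$.

Let $\beta=\lambda\sqrt{\lfloor k\rfloor}/(HD)$. Since $k\ge1$, we have $\Gamma_k\le HD^2(1+\sqrt2\beta)$. If $\beta<1$, the choice $q=B=1$ works. Otherwise take $q=\lfloor k\rfloor$ and $B=\lfloor\beta\rfloor$. Then $qB\le\lambda k^{3/2}/(HD)\le T$, $B\gamma\le\lambda/4$, and $E\ge\beta HD^2/16\gtrsim\Gamma_k$.

\paragraph{Part (b).}
Take $\gamma=G$ and $B=1+\lfloor\lambda/G\rfloor\le T$, so that $BG\asymp G+\lambda$. Let
\[
N=\lfloor T/B\rfloor,\qquad q=\min\{d,N\},\qquad n=\min\big\{\lfloor N/q\rfloor,\ \max\{1,\lfloor L/E\rfloor\}\big\}.
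\]
Lemma~\ref{lem:hard} applies and $L_T\le L$. If $n=\lfloor N/q\rfloor$, then $nq\ge T/(4B)$, and
$E\sqrt n=\frac12BGD\sqrt{nq}\gtrsim D\sqrt{G(G+\lambda)T}$.
Otherwise $\lfloor N/q\rfloor\ge2$, so $q=d$. Then $E\asymp\Gamma_{\Lip}$ and $E\sqrt n\gtrsim E+\sqrt{EL}$. \qed

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}
Part I proves Condition~\ref{cond}. Part II derives a regret bound for fixed $\eps$. Part III tunes $\eps$.

\subsection{Part I}
By downward induction, each output of $\textsc{Level}_i(W,\theta)$ is a Borel function of $\theta$ with values in $\X$. So the expectations in Algorithm~\ref{alg} are well defined.

Write $\Delta(s,t)=F_i^{W_s}(\theta)-F_i^{W_t}(\theta)$. These drops add over adjacent intervals. By \eqref{eq:gap} they are nonnegative, and
\begin{equation}\label{eq:round}
f_t(y_t)+\frac{a_i}2\norm{y_t-y_{t-1}}^2\le\Delta(t-1,t).
\end{equation}
At level $J$ we have $z_t=y_t$, and $\lambda\norm{y_t-y_{t-1}}\le\eps_J\Delta(t-1,t)$ by Lemma~\ref{lem:lazy}. With \eqref{eq:round}, this proves Condition~\ref{cond} for $i=J$.

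Let $i<J$ and assume the condition at level $i+1$. Put $\tau=\lambda/a_i$. Let $s$ be either $0$ or a restart time, and let $s+1,\ldots,e$ be the rounds that follow without a restart. Here $e=s$ is allowed. Put $\xi=\theta+a_iy_s+\zeta_i$.

\paragraph{Distance to the center.}
At time $s$ we have $z_s=y_s$. For $s<t\le e$, the induction hypothesis and Lemma~\ref{lem:lazy}(i), applied with $W=W_s$ and $f=W_t-W_s$, give
\[
\norm{z_t-y_t}\le\norm{z_t-\E\,c_{i+1}^{W_t}(\xi)}+\norm{\E\,c_{i+1}^{W_t}(\xi)-y_t}
\le\frac{\lambda}{a_{i+1}}+\frac{\norm{y_t-y_s}}2\le\tau.
\]

\paragraph{Rounds without a restart.}
By \eqref{eq:fixed}, $z_s$ is the mean of the initial outputs of the copies of level $i+1$. So Jensen's inequality applies to every term of \eqref{eq:cond} with $s<t\le e$. By the induction hypothesis and Lemma~\ref{lem:lazy}(ii), these terms sum to at most
\[
\rho_{i+1}\Big(\Delta(s,e)+\frac{a_i}2\norm{y_e-y_s}^2\Big).
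\]
Since $\norm{y_e-y_s}\le\tau$, the minimum in Lemma~\ref{lem:lazy}(iii) is the quadratic term. The sum is thus at most $\rho_{i+1}(1+\eps_i/2)\Delta(s,e)$.

\paragraph{The restart.}
Suppose that $e<n$, so round $e+1$ is a restart. Let $m=\norm{y_{e+1}-y_s}>\tau$. Now the minimum in Lemma~\ref{lem:lazy}(iii) is the linear term, so $\lambda m\le\eps_i\Delta(s,e+1)$. The jump satisfies
\[
\norm{z_{e+1}-z_e}\le\norm{y_{e+1}-y_e}+\tau\le m+2\tau\le3m.
\]
Since $a\le a_i$ and $a_i\tau^2=\lambda\tau\le\lambda m$, it also satisfies
\[
\frac a4\norm{z_{e+1}-z_e}^2\le\frac{a_i}2\norm{y_{e+1}-y_e}^2+\frac{\lambda m}{2}.
\]
By \eqref{eq:round}, the term $t=e+1$ of \eqref{eq:cond} is at most $\Delta(e,e+1)+\frac72\eps_i\Delta(s,e+1)$.

Since $\rho_{i+1}\ge1$, rounds $s+1,\ldots,e+1$ contribute at most $\rho_{i+1}(1+4\eps_i)\Delta(s,e+1)=\rho_i\Delta(s,e+1)$. If $e=n$, rounds $s+1,\ldots,n$ contribute at most $\rho_i\Delta(s,n)$. Summing over $s$ proves \eqref{eq:cond}.

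\subsection{Part II}
Since $4\sum_i\eps_i\le0.4\eps$, we have $\rho_0\le e^{0.4\eps}\le1+\eps$. Write $\iota=\iota(\eps)$. For either choice of $J$,
\[
\sum_{i=0}^J\frac{\E\norm{\zeta_i}^2}{a_i}
\lesssim\frac{d\lambda^2}{a\eps^2}\Big(\sum_{i<J}2^{-i/2}\big(\ln(e/\eps)+i\big)+d\,2^{-J/2}\Big)
\lesssim\frac{d\lambda^2\iota}{a\eps^2}.
\]
Let $m_t=\norm{x_{t+1}-x_t}$, where $x_{t+1}=z_t$. Condition~\ref{cond} at level $0$ and Lemma~\ref{lem:range} give
\begin{equation}\label{eq:master}
\sum_{t=1}^T\Big[f_t(x_{t+1})+\lambda m_t+\frac a4m_t^2\Big]
\le(1+\eps)\Big(L_T+\frac{aD^2}2+\frac{Cd\lambda^2\iota}{a\eps^2}\Big).
\end{equation}

\paragraph{Smooth losses.}
Take $a=(4H+\lambda\sqrt{d\iota}/D)/\eps$. The last two terms in \eqref{eq:master} are then $O(\Gamma\sqrt\iota/\eps)$. By convexity and \eqref{eq:self},
\[
f_t(x_t)-f_t(x_{t+1})\le\norm{g_t}m_t\le\frac a4m_t^2+\frac{\norm{g_t}^2}{a}\le\frac a4m_t^2+\frac\eps2f_t(x_t).
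\]
So the left side of \eqref{eq:master} is at least $(1-\eps/2)(\Reg_T+L_T)$. Since $(1+\eps)/(1-\eps/2)\le1+3\eps$, we obtain
\begin{equation}\label{eq:eps}
\Reg_T\lesssim\eps L_T+\frac{\Gamma\sqrt{\iota(\eps)}}{\eps}.
\end{equation}

\paragraph{Lipschitz losses.}
Run the method with $\lambda+G$ in place of $\lambda$, and with $a=(\lambda+G)\sqrt{d\iota}/(\eps D)$. Since $f_t(x_t)\le f_t(x_{t+1})+Gm_t$, inequality \eqref{eq:master} again gives \eqref{eq:eps}.

\subsection{Part III}
Round $t$ belongs to epoch $j$ if $j\ge0$ is the least integer with $L_{t-1}\le4^j\Gamma$, where $L_0=0$. The epochs are intervals because $L_t$ is nondecreasing. In epoch $j$, start a new copy of the method with
\[
\eps=2^{-j}\iota_j^{1/4},\qquad \iota_j=\min\{d,1+j\}.
\]
Then $2^{-j}\le\eps\le1$ and $\iota(\eps)\le\iota_j$.

Let $t$ be the last round of a nonempty epoch $j$. The best total loss over the other rounds of this epoch is at most $L_{t-1}\le4^j\Gamma$. By \eqref{eq:eps}, the regret on those rounds is $O(2^j\iota_j^{1/4}\Gamma)$. The moves into and out of round $t$ cost at most $2\lambda D\le2\Gamma$.

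For round $t$ itself, let $v$ minimize $f_t$ over $\X$, so that $f_t(v)\le L_t$. In the Lipschitz case $f_t(x_t)-f_t(v)\le GD$. In the smooth case, \eqref{eq:self} gives $f_t(x_t)-f_t(v)\le D\sqrt{2HL_t}+HD^2/2$. Both bounds are $O(\Gamma+\sqrt{\Gamma L_t})$. If $t<T$, then $\sqrt{\Gamma L_t}\le2^{j'}\Gamma$, where $j'$ is the index of the next nonempty epoch.

The minimal losses of these pieces sum to at most $L_T$. If $j^*$ is the index of the last epoch, summing the geometric series gives
\[
\Reg_T\lesssim2^{j^*}\iota_{j^*}^{1/4}\Gamma+\sqrt{\Gamma L_T}.
\]
Either $j^*=0$ or $4^{j^*-1}\Gamma<L_T$. In the second case $2^{j^*}\Gamma\le2\sqrt{\Gamma L_T}$ and $\iota_{j^*}^{1/4}\lesssim\chi(L_T)$. \qed

\section{Proof for Theorem~\ref{thm:var}}\label{app:var}
\subsection{The upper bound}
Fix $u\in\X$. Round $1$ contributes at most $D\norm{g_1}$. Round $t\ge2$ belongs to epoch $j$ if $j\ge0$ is the least integer with $V_{t-1}\le\bar V_j:=2^j\lambda^2/T^3$. In an epoch with budget $\bar V$, start \eqref{eq:block} from any $w\in\X$ with
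\[
B=\max\big\{1,\lfloor(\lambda^2T/\bar V)^{1/4}\rfloor\big\},\qquad \eta=D/\Psi(\bar V).
\]
Checking the cases $\bar V\le\lambda^2T$ and $\bar V>\lambda^2T$ gives the first inequality below. The second follows from $\bar V\ge\lambda^2/T^3$.
\begin{equation}\label{eq:B}
B^3\bar V+\lambda^2T/B\le3\Psi(\bar V)^2,\qquad \lambda\le\Psi(\bar V).
\end{equation}
Let $t^*$ be the last round of the epoch. Call the block containing $t^*$ \emph{final}, and the earlier blocks \emph{complete}.

\paragraph{Complete blocks.}
Consider rounds $\tau+1,\ldots,\tau+B$. Let $h=Bf_\tau$, and let $\ell$ be the sum of the losses in the block. Each $f_t-f_\tau$ is $(\omega/B)$-Lipschitz on $\X$, where $\omega=B\sum_{s=\tau+1}^{\tau+B}\delta_s$. Strong convexity of the two objectives in \eqref{eq:block} gives
\begin{align*}
\ell(w^+)-\ell(u)&\le\frac1{2\eta}\big(\norm{w-u}^2-\norm{w^+-u}^2-\norm{w^+-w}^2\big),\\
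h(p)-h(w^+)&\le\frac1{2\eta}\big(\norm{w^+-w}^2-\norm{w^+-p}^2-\norm{p-w}^2\big).
\end{align*}
Also $(\ell-h)(p)-(\ell-h)(w^+)\le\omega\norm{w^+-p}$. We add these three inequalities and use $\beta z-z^2/(2\eta)\le\eta\beta^2/2$ twice:
\begin{equation}\label{eq:blockreg}
\ell(p)-\ell(u)+\lambda\big(\norm{p-w}+\norm{w^+-p}\big)
\le\frac{\norm{w-u}^2-\norm{w^+-u}^2}{2\eta}+\frac\eta2\big((\omega+\lambda)^2+\lambda^2\big).
\end{equation}
By the triangle inequality, the distances on the left cover all moves between complete blocks. There are at most $T/B$ such blocks. By the Cauchy--Schwarz inequality, their values of $\omega^2$ sum to at most $B^3V_{t^*-1}\le B^3\bar V$. By \eqref{eq:B}, they contribute $O(D\Psi(\bar V))$ in total.

\paragraph{The final block.}
The definition of $p$ gives $f_\tau(p)-f_\tau(u)\le D^2/(2\eta B)$ for every $u\in\X$. Therefore
\[
\sum_{t=\tau+1}^{t^*}\big[f_t(p)-f_t(u)\big]
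\le\frac{D^2}{2\eta}+D\Big(B\sum_{\tau<s<t^*}\delta_s+\delta_{t^*}\Big)
\le\frac{D^2}{2\eta}+D\sqrt{B^3\bar V}+D\sqrt{V_{t^*}}.
\]
The moves into the first block and into the final block cost at most $2\lambda D$.

By \eqref{eq:B}, the epoch contributes $O(D\Psi(\bar V)+D\sqrt{V_{t^*}})$. Here $V_{t^*}$ either equals $V_T$ or is at most the budget of the next nonempty epoch. We have $\Psi(\bar V_{j+1})\ge2^{1/8}\Psi(\bar V_j)$ and $\Psi(\bar V_0)\le2\lambda$, and the last budget is at most $\max\{\bar V_0,2V_T\}$. So the sum over epochs is $O(\lambda D+D\Psi(V_T))$.

\subsection{The lower bound}
Let $\kappa=\sqrt{V/T}$ and $b=\max\{1,\lfloor\frac13\sqrt{\lambda/\kappa}\rfloor\}$. The assumption on $V$ gives $\sqrt{\lambda/\kappa}\le T$, so $2b\le T-1$. Also $\kappa(b^2-1)\le\lambda$.

Let $f_1=0$. It is followed by $N=\lfloor(T-1)/(2b)\rfloor\ge T/(6b)$ blocks of $2b$ rounds, and then by zero losses. Block $j$ has an independent uniform sign $\sigma_j$. Its losses are linear in the first coordinate, with successive slopes
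\[
\sigma_j\kappa\cdot(1,2,\ldots,b,b-1,\ldots,1,0).
\]
Consecutive slopes differ by at most $\kappa$, so $V_T\le V$. The slopes in block $j$ sum to $\sigma_j\kappa b^2$.

Let $z$ be the first point played in block $j$, and let $M$ be the distance travelled within it. The learner's cost in the block is at least
\[
\sigma_j\kappa b^2z^{(1)}-\kappa(b^2-1)M+\lambda M\ge\sigma_j\kappa b^2z^{(1)},
\]
and the right side has mean zero. The best fixed decision has loss $-\frac D2\kappa b^2|\sum_j\sigma_j|$. By Khintchine's inequality,
\[
\E\,\Reg_T\ge\frac D2\kappa b^2\sqrt{N/2}\gtrsim D\sqrt V\,b^{3/2}.
\]
Finally $b\ge\max\{1,\frac16(\lambda^2T/V)^{1/4}\}$, so $\sqrt V\,b^{3/2}\gtrsim\Psi(V)$. \qed

\section{Proof of Proposition~\ref{prop:dyn}}\label{app:dyn}
For $x,u,u'\in\X$ we have $\norm{x-u'}^2-\norm{x-u}^2\le2D\norm{u-u'}$. With a comparator of path length at most $P$, the telescoping sums from \eqref{eq:onestep} and \eqref{eq:blockreg} therefore have $D^2+2DP=D_P^2$ in place of $D^2$. The step size $D_P/b_t$ gives regret at most $\frac32D_Pb_T$, and the rest of the proof of Theorem~\ref{thm:warm} is unchanged.

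For Theorem~\ref{thm:var}(a), take $\eta=D_P/\Psi(\bar V)$. In each complete block, apply \eqref{eq:blockreg} to the point $v$ that minimizes $f_\tau$ among the comparators $u_t$ of that block. These points have path length at most $P$. If $P'$ is the comparator's path length within the block, then
\[
\sum_{t=\tau+1}^{\tau+B}\big[f_t(v)-f_t(u_t)\big]\le\omega\min\{D,P'\}\le\omega\sqrt{DP'}.
\]
Over an epoch these errors sum to at most $\sqrt{DP\,B^3\bar V}\lesssim D_P\Psi(\bar V)$. The bound for the final block holds round by round, so it is unchanged.

For the lower bounds, concatenate $n$ independent hard instances with parameters $(T/n,L/n)$ or $(T/n,V/n)$. The latter begin and end with zero losses, so joining them adds no variation. Using the best decision for each instance takes path length at most $(n-1)D\le P$. The two rates are homogeneous of degree one in $(D^2,T,L)$ and $(D^2,T,V)$ respectively. So the sum of the $n$ lower bounds is the original rate with $D^2$ replaced by $nD^2\ge D_P^2/3$. \qed

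\section{Technical Lemmas}\label{app:tech}
Both proofs adapt arguments of \citet[Sections~4.2 and~4.3]{clw}.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
At level $J$, define $c_J^W(\theta)$ as the mean of the maximizer in \eqref{eq:FJ}. At level $i<J$, define $c_i^W(\theta)$ as any maximizer in \eqref{eq:Fi}. We prove \eqref{eq:gap} for these points by downward induction.

At each level, the case $f=0$ of \eqref{eq:gap} shows that $F_i^W$ is convex with subgradient $c_i^W$. Adding that inequality to the one with $\theta$ and $\theta'$ exchanged gives $a_i\norm{c-y}^2\le\ip{\theta-\theta'}{c-y}$. So $c_i^W$ is single-valued and $(1/a_i)$-Lipschitz. A convex function with a continuous selection of subgradients is differentiable, and hence $c_i^W=\nabla F_i^W$.

For $i=J$, fix the noise. Let $Q$ and $Q'$ be the maxima for $(W,\theta)$ and $(W+f,\theta')$, attained at $p$ and $q$. Strong concavity of the first objective gives
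\[
Q\ge\ip{\theta+\zeta_J}{q}-W(q)-\frac{a_J}2\norm q^2+\frac{a_J}2\norm{p-q}^2
=Q'+\ip{\theta-\theta'}{q}+f(q)+\frac{a_J}2\norm{p-q}^2.
\]
Taking expectations and applying Jensen's inequality proves \eqref{eq:gap}. The means of $p$ and $q$ lie in $\X$.

Let $i<J$. The gradient of $F_{i+1}^W$ lies in the bounded set $\X$, so the maximum in \eqref{eq:Fi} is attained. Its first-order condition is \eqref{eq:fixed}, which also shows that $c\in\X$. Put $\xi=\theta+a_ic+\zeta_i$ and $\xi'=\theta'+a_iy+\zeta_i$, whose difference is deterministic. Apply \eqref{eq:gap} at level $i+1$ to $\xi$ and $\xi'$, and take expectations. By \eqref{eq:fixed} and Jensen's inequality,
\[
\E F_{i+1}^W(\xi)-\E F_{i+1}^{W+f}(\xi')-\ip{\theta-\theta'+a_i(c-y)}{y}\ge f(y)+a_i\norm{c-y}^2.
\]
By \eqref{eq:Fi}, the left side equals $F_i^W(\theta)-F_i^{W+f}(\theta')-\ip{\theta-\theta'}{y}+\frac{a_i}2\norm{c-y}^2$. This proves \eqref{eq:gap} at level $i$.
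\end{proof}

\begin{lem}\label{lem:range}
For every convex $W$,
\[
F_0^0(0)-F_0^W(0)\le\min_{u\in\X}W(u)+\frac{aD^2}2+\sum_{i=0}^J\frac{\E\norm{\zeta_i}^2}{2a_i}.
\]
\end{lem}

\begin{proof}
We show by downward induction that, for every $u\in\X$,
\[
F_i^W(\theta)\ge\ip{\theta}{u}-W(u)-\frac{a_i}2\norm u^2,\qquad
F_i^0(\theta)\le\frac{\norm\theta^2}{2a_i}+\sum_{j=i}^J\frac{\E\norm{\zeta_j}^2}{2a_j}.
\]
The first bound follows by taking $z=u$ in \eqref{eq:FJ} and $c=u$ in \eqref{eq:Fi}, since the noise has mean zero. The second follows at level $J$ by maximizing over all of $\R^d$. Its induction step is
\[
\frac{\E\norm{\theta+a_ic+\zeta_i}^2}{4a_i}-\frac{a_i}2\norm c^2\le\frac{\norm\theta^2}{2a_i}+\frac{\E\norm{\zeta_i}^2}{4a_i},
\]
which holds because $\norm{\theta+a_ic}^2\le2\norm\theta^2+2a_i^2\norm c^2$. Now take $i=0$ and $\theta=0$, and use $\norm u\le D$.
\end{proof}

\end{document}
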